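\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lp}{\underline{p}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sharp Lee Bounds with Two Treated and\\ Two Control Units per Stratum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes what a stratified experiment with attrition identifies when its strata are small, numerous, and described only by labels. Response rates and treatment shares may vary freely across strata. If respondents' outcome distributions satisfy a completeness condition, two treated and two control units per stratum are exactly as informative as observing the respondent counts and both outcome distributions in every stratum that has a respondent. The condition is needed only for the true population and is not imposed on competing ones. This determines the sharp bounds on the always-observed effect. They equal the Lee bounds computed with known stratum distributions whenever a stratum's outcome distributions determine its trimming share. Two units per arm are necessary: with one unit in either arm, the result fails however large the other arm is. We give a confidence interval that is valid in finite samples without completeness and shrinks to the sharp set. With $G$ strata of any fixed size and idiosyncratic response rates, no valid interval approaches the stratum-level bounds faster than $G^{-1/4}$. Strata of four attain this rate with finitely many outcome types, and up to logarithms in a normal random-effects model.
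\end{abstract}

\section{Introduction}

Experiments are often randomized within many small groups, such as villages, classrooms, or application waves, and many of them lose outcomes to attrition. The bounds of \citet{lee2009} are the usual response to differential attrition. They are tightest when the trimming is done stratum by stratum, since differences between strata then do not add to their width. A stratum with four units, however, says almost nothing about its own trimming cutoff. \citet{fsp2026} show that conditional Lee bounds can be badly centered or undefined in such designs. They propose a global trimming rule that is stable and allows heterogeneous treatment shares, at the acknowledged cost of sharpness. This leaves open how much of that cost is unavoidable. Since a new pair of unknown distributions arrives with each stratum, one might expect the conditional bounds to be out of reach unless strata grow.

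We show that strata need not grow. Call the outcome distributions of a stratum's treated and control respondents its \emph{outcome type}. Suppose that outcome types satisfy a completeness condition, which holds in location models and generically in smooth models with any finite number of stratum effects. With at least two units per arm, we describe all populations of strata that are consistent with the data (Theorem~\ref{thm:main}). The experiment is exactly as informative as one that reports the respondent counts and the outcome type of every stratum with a respondent. The sharp bounds therefore lie inside the Lee bounds conditional on the unobserved outcome type. They equal the fully conditional Lee bounds when the trimming share is constant, or is any function of the outcome type and the design (Theorem~\ref{thm:sharp}).

Two units per arm is the exact requirement. If response rates vary idiosyncratically, a design with a single control per stratum cannot recover the conditional bounds, whatever the number of treated units, and the same holds with the arms reversed (Theorem~\ref{thm:nec}). The completeness condition is also close to necessary for Theorem~\ref{thm:main}, at every stratum size (Proposition~\ref{prop:nec}).

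The researcher does not have to assume completeness. The competing populations in our theorems need not satisfy it, so it matters only for the width of the bounds. We construct a confidence interval that has finite-sample coverage without completeness and shrinks to the sharp set (Theorem~\ref{thm:ci}). We then show that, with idiosyncratic response rates, $G^{-1/4}$ is the best possible rate for strata of any fixed size. Strata of four attain it with finitely many outcome types, and up to logarithms in the normal model (Theorem~\ref{thm:rate}).

The paper relates to three strands of literature. The first sharpens trimming bounds \citep{hm1995,lee2009} with observed covariates \citep{jls2023,semenova2025,skk2026}. Those methods learn conditional distributions from units with similar covariates, and labels offer no such neighbors. The second studies attrition in paired and stratified designs through sensitivity analysis or the estimands of deletion rules \citep{ij2018,fukumoto2022,bhlt2024}. Bounds built from a fixed number of observations per group appear in \citet{ddl2021} and \citet{lw2021}, for other parameters.

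The third strand concerns mixtures. The closest result is due to \citet{vs2019}, who show that a \emph{finite} mixture with linearly independent components is determined, among all finite mixtures, by four draws per group. Using fourth moments to exclude competing mixtures is their idea, and it also underlies the flat extension theorem of \citet{cf1996}. We allow a continuum of types, two arms, and attrition. Attrition changes the answer. The mixing distribution is generally not identified at any stratum size, and the split between the arms matters more than the total number of draws. Approaches to continuous latent variables such as that of \citet{hs2008} impose injectivity on every candidate model. Avoiding this is useful because completeness conditions are known to be untestable in related settings \citep{css2013}.

Section~\ref{sec:setting} presents the setting. Section~\ref{sec:id} derives the sharp bounds and the necessity results. Section~\ref{sec:inf} develops inference, and Section~\ref{sec:conc} concludes. Longer proofs are in the Appendix.

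\section{General Setting under Label-Based Stratification}\label{sec:setting}

We use the label-based model of \citet[Appendix E]{fsp2026} with bounded stratum sizes. Stratum $g=1,\dots,G$ has $T_g$ treated units and $C_g$ controls. We call $J_g=(T_g,C_g)$ its design and put $N_g=T_g+C_g$. A unit has potential outcomes $Y^*(d)$ and selection indicators $S(d)$, $d\in\{0,1\}$. If it is assigned to arm $d$, its \emph{record} is $Y=Y^*(d)$ when $S=S(d)=1$, and the symbol $\varnothing$ otherwise.

\begin{assumption}[Label-wise sampling and block randomization]\label{ass:design}
Each $J_g$ lies in a fixed finite set $\mathcal J$ of pairs of positive integers. Given the designs and the stratum laws $P_1,\dots,P_G$, strata are independent. In stratum $g$, the vectors $(Y^*(1),Y^*(0),S(1),S(0))$ are i.i.d.\ with law $P_g$, and the treated set is drawn independently of them, uniformly among sets of size $T_g$.
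\end{assumption}

For a given stratum, let $p_d=\Pr(S(d)=1)$, and let $K_d$ be the law of $Y^*(d)$ given $S(d)=1$. Write $p=(p_1,p_0)$ for the response rates, $W=(K_1,K_0)$ for the outcome type, and $K_df=\int f\,dK_d$. The trimming share is $1-\rho$, where $\rho=p_0/p_1$.

\begin{assumption}[Monotone selection and boundedness]\label{ass:mono}
In every stratum, $S(1)\ge S(0)$ almost surely, $p_0\ge\lp$, and $\int y^2dK_d\le B$ for $d=0,1$. The constants $\lp>0$ and $B<\infty$ are known.
\end{assumption}

The \emph{type} $u=(J,p,W)$ ranges over a set $\cU$ that is compact and metrizable under weak convergence of $K_1$ and $K_0$. The data $Z_g$ of a stratum consist of its design and its treated and control records. Given $u$, the records are independent, with law $p_dK_d+(1-p_d)\delta_\varnothing$ in arm $d$. The next assumption is used for identification and asymptotics. Finite-sample coverage does not need it.

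\begin{assumption}[Superpopulation of strata]\label{ass:iid}
The pairs $(J_g,P_g)$ are i.i.d.\ across $g$.
\end{assumption}

A \emph{population} is any probability measure $\Pi$ on $\cU$. In particular, treatment shares may depend on the stratum law in any way. Let $M_\Pi$ be the implied law of $Z_g$. We write $\E$ for expectations under the true population $\Pi$, and $\E'$ for those under a competitor $\Pi'$.

An \emph{arm-$d$ mean} is a function $u\mapsto p_dK_df$ with $f$ bounded and measurable. It is the stratum's expectation of $Sf(Y)$ for a unit in arm $d$. Every bounded function of a record is a constant plus some $Sf(Y)$. Hence $M_\Pi$ determines, and is determined by, the moments
\begin{equation}\label{eq:mom}
\E\Big[\one\{J=(T,C)\}\prod_{i=1}^{j}(p_1K_1f_i)\prod_{l=1}^{k}(p_0K_0\tilde f_l)\Big],\qquad 0\le j\le T,\quad 0\le k\le C .
\end{equation}

The target is the average effect on always-observed units,
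\[
\Delta_{AO,G}=\frac{\sum_gN_g\,\E_{P_g}[(Y^*(1)-Y^*(0))S(0)]}{\sum_gN_g\,\E_{P_g}[S(0)]},
\]
or its limit $\Delta_{AO}$ under Assumption~\ref{ass:iid}. Let $Q$ be the quantile function of $K_1$, and define
\[
L(u)=p_1\int_0^{\rho}Q(s)\,ds,\qquad U(u)=p_1\int_{1-\rho}^{1}Q(s)\,ds,\qquad m(u)=p_0\int y\,dK_0 .
\]
These functions are continuous on $\cU$, because weak convergence with bounded second moments implies $L^1$ convergence of quantile functions. By Lee's argument, the values of $\E_{P_g}[Y^*(1)S(0)]$ compatible with type $u$ form the interval $[L(u),U(u)]$. Its ends are attained when the always-observed are the lowest or the highest treated respondents. The \emph{conditional Lee bounds} are
\[
\Delta^{LB}(\Pi)=\frac{\E[N(L-m)]}{\E[Np_0]},\qquad \Delta^{UB}(\Pi)=\frac{\E[N(U-m)]}{\E[Np_0]} .
\]
They would be sharp if every stratum's type were known. Since only $M_\Pi$ is known, the identified set for $\Delta_{AO}$ is
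\begin{equation}\label{eq:idset}
\cI(\Pi)=\bigcup_{\Pi':\,M_{\Pi'}=M_\Pi}\big[\Delta^{LB}(\Pi'),\,\Delta^{UB}(\Pi')\big].
\end{equation}
This is a compact interval, since the union runs over a compact convex set and the endpoints are continuous. The quantities $\E'[Nm]$ and $\E'[Np_0]$ are constant on that set.

We use the dual form of the trimmed mean \citep{ru2000},
\begin{equation}\label{eq:dual}
L(u)=\sup_{t\in\R}\ell_t(u),\qquad \ell_t(u)=tp_0-p_1\int(t-y)_+\,dK_1(y).
\end{equation}
The function $t\mapsto\ell_t(u)$ is concave and increases up to the cutoff $t=Q(\rho)$. Statements about upper bounds follow from those about lower bounds by changing the sign of the outcome, so we prove only the latter.

\section{Sharp Partial Identification with Small Strata}\label{sec:id}

Assumptions~\ref{ass:design}--\ref{ass:iid} are maintained throughout this section.

\subsection{Identifying Content of Two Units per Arm}

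The following condition concerns only the true population. It places no restriction on response rates.

\begin{assumption}[Completeness of outcome types]\label{ass:comp}
For each $d\in\{0,1\}$, if $\E[h(W)^2]<\infty$ and $\E[h(W)K_df]=0$ for all bounded $f$, then $h(W)=0$ almost surely.
\end{assumption}

The condition says that different reweightings of the outcome types yield different pooled outcome distributions in each arm. It fails for binary outcomes with more than two outcome types. It also forces each of $K_1$ and $K_0$ to determine the other, a feature that Proposition~\ref{prop:onearm} removes. With continuous outcomes, it allows rich heterogeneity.

\begin{proposition}[Sufficient conditions for completeness]\label{prop:ex}
Assumption~\ref{ass:comp} holds in each of the following cases, whatever the distribution of the stratum effect $\gamma$.
\begin{enumerate}
\item[(a)] $W$ takes finitely many values, and in each arm the corresponding laws $K_d$ are linearly independent.
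\item[(b)] $K_d(dy)\propto s_d(y)\phi_d(y-\beta_d(\gamma))\,dy$. Here $\gamma$ lies in a compact interval, $\beta_d$ is continuous and strictly increasing, $0<s_d\le1$, and $\phi_d$ is a density whose Fourier transform is nonzero on a dense set.
\item[(c)] $K_d(dy)\propto\omega_d(\gamma,y)\,dy$ on $[0,1]$, with $\gamma\in[0,1]^k$, and $\omega_1,\omega_0$ belong to a certain dense $G_\delta$ subset of the positive functions in $C^r([0,1]^{k+1})$. The integers $k\ge1$ and $r\ge0$ are arbitrary.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

The factor $s_d$ in (b) lets response depend on the outcome. Our main result describes every population that is observationally equivalent to a complete one.

\begin{theorem}[Observational equivalence with two units per arm]\label{thm:main}
Suppose that $T,C\ge2$ for all $(T,C)\in\mathcal J$ and that $\Pi$ satisfies Assumption~\ref{ass:comp}. Let $\Pi'$ be any population. Then $M_{\Pi'}=M_\Pi$ if and only if $J$ has the same law under both and
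\begin{equation}\label{eq:main}
\E'\big[\one\{J=(T,C)\}\,p_1^jp_0^k\,h(W)\big]=\E\big[\one\{J=(T,C)\}\,p_1^jp_0^k\,h(W)\big]
\end{equation}
for all $(T,C)\in\mathcal J$, all $0\le j\le T$ and $0\le k\le C$ with $j+k\ge1$, and all bounded measurable $h$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The observed moments \eqref{eq:mom} are polynomials of bounded degree in $(K_1,K_0)$, whereas $h$ in \eqref{eq:main} is arbitrary. To interpret the result, let $R_1$ and $R_0$ be a stratum's respondent counts. The binomial probabilities of the values $(R_1,R_0)\ne(0,0)$ span the same polynomials as the monomials in \eqref{eq:main}. The data therefore identify exactly what would be identified if we observed $(J,R_1,R_0)$ in every stratum, together with $W$ whenever $R_1+R_0\ge1$.

\subsection{Sharp Bounds on the Always-Observed Effect}

Theorem~\ref{thm:main} reduces \eqref{eq:idset} to a moment problem for the response rates. For each $(J,W)$, one chooses a measure on the triangle $\{\lp\le p_0\le p_1\le1\}$ with $(T+1)(C+1)-1$ prescribed moments. The choices are linked across $W$ only through the total mass of each design. To describe the resulting interval, let $\bar p=\E[p\mid J,W]$ and $\bar\rho=\bar p_0/\bar p_1$, and let $\bar\Pi$ be the law of $\bar u=(J,\bar p,W)$. Then $\Delta^{LB}(\bar\Pi)$ and $\Delta^{UB}(\bar\Pi)$ are the Lee bounds with $(J,W)$ as an observed covariate.

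\begin{theorem}[Sharp Lee bounds under heterogeneous shares]\label{thm:sharp}
Under the conditions of Theorem~\ref{thm:main},
\[
\big[\Delta^{LB}(\Pi),\Delta^{UB}(\Pi)\big]\ \subseteq\ \cI(\Pi)\ \subseteq\ \big[\Delta^{LB}(\bar\Pi),\Delta^{UB}(\bar\Pi)\big].
\]
If $\rho$ is a function of $(J,W)$ under $\Pi$, the three intervals coincide. The conditional Lee bounds are then the sharp identified set.
\end{theorem}
\begin{proof}
The first inclusion holds by definition. Let $M_{\Pi'}=M_\Pi$ and $t_n=\min\{Q(\bar\rho),n\}$. This is a bounded function of $(J,W)$, because $\bar\rho\ge\lp$. The function $\ell_{t_n}$ is linear in $p$, with bounded coefficients that depend only on $(J,W)$. By \eqref{eq:dual} and \eqref{eq:main},
\[
\E'[NL]\ge\E'[N\ell_{t_n}(u)]=\E[N\ell_{t_n}(u)]=\E[N\ell_{t_n}(\bar u)]\ \uparrow\ \E[NL(\bar u)].
\]
This gives the second inclusion. If $\rho$ is a function of $(J,W)$, then $\bar\rho=\rho$ and $\E[NL(\bar u)]=\E[NL(u)]$.
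\end{proof}

In general, the gap is of second order in the unexplained variation of the trimming share. Suppose that every $Q$ is $c$-Lipschitz. Since $L-\ell_{Q(\bar\rho)}=p_1\int_{\bar\rho}^{\rho}\{Q(s)-Q(\bar\rho)\}ds$, the corresponding endpoints of the three intervals differ by at most $c\,\E[Np_1(\rho-\bar\rho)^2]/(2\E[Np_0])$.

\begin{example}[Normal random effects]\label{ex:normal}
Let $K_0=\mathcal N(\gamma,\sigma^2)$ and $K_1=\mathcal N(\gamma+\tau,\sigma^2)$, where $\gamma$ is bounded and $\sigma>0$. Let $\rho\in(0,1)$ be constant, and let $(J,p_1,\gamma)$ have any joint law. Write $z$ for the standard normal $\rho$-quantile and $\phi$ for the standard normal density. With at least two units per arm,
\[
\cI(\Pi)=\big[\tau-\sigma\phi(z)/\rho,\ \tau+\sigma\phi(z)/\rho\big].
\]
This is the identified set for a researcher who knows nothing about normality, additivity, or the constancy of $\rho$. Its width does not depend on the dispersion of $\gamma$. As $\sigma\to0$ it shrinks to a point, while the unconditional Lee bounds keep a positive width if $\gamma$ is not constant.
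\end{example}

\begin{remark}[Unconditional Lee bounds]
With a common design, unconditional trimming replaces $\E[\sup_t\ell_t]$ by $\sup_t\E[\ell_t]$. The latter is strictly smaller when stratum cutoffs are unique and not all equal. Lee's sharpness argument, which \citet[Proposition 1]{fsp2026} apply to equal-share designs, concerns the law of a single unit's treatment and record. The gain in Theorem~\ref{thm:sharp} comes from the joint law of units that share a label.
\end{remark}

With four treated units, nothing has to be required of control outcomes. For instance, the next result allows $\tau$ in Example~\ref{ex:normal} to be a bounded random variable with any dependence on $\gamma$.

\begin{proposition}[Unrestricted control outcomes]\label{prop:onearm}
Suppose that $T\ge4$ and $C\ge2$ for all designs. Suppose that Assumption~\ref{ass:comp} holds for $d=1$ with $W$ replaced by $K_1$, and that $\rho$ is a function of $(J,K_1)$ under $\Pi$. Then $\cI(\Pi)=[\Delta^{LB}(\Pi),\Delta^{UB}(\Pi)]$.
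\end{proposition}
\begin{proof}
See Appendix~\ref{app:onearm}.
\end{proof}

\subsection{Moment Inequalities for the Bounds}

The bounds can also be reached through explicit inequalities. Let $F_t=p_1K_1((-\infty,t])$ and $x_t=p_0-F_t$. Fubini's theorem gives $L=\int_\R[(x_t)_+-p_0\one\{t<0\}]\,dt$, so it suffices to bound $\E(x_t)_+$ from below. We condition on one design with $T,C\ge2$ and write $\|\cdot\|$ for the $L^2(\Pi)$ norm.

\begin{proposition}[Observable moment inequalities]\label{prop:explicit}
For every population, all arm-1 means $a,\tilde a$, and every arm-0 mean $b$,
\[
\E(x_t)_+\ \ge\ \E[b-\tilde a]-\lp^{-2}\big\{\|\tilde ap_0-bF_t\|+\|b(p_1-a)\|+\|a(p_0-b)\|\big\}.
\]
The right side is determined by the law of two treated and two control records. Under Assumption~\ref{ass:comp}, its supremum over $(a,\tilde a,b)$ is at least $\E(\E[x_t\mid W])_+$.
\end{proposition}
\begin{proof}
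Since $|w|+|1-w|\ge1$, all real $v,w$ satisfy
\begin{equation}\label{eq:dist}
\dist(v,[0,1])\le\min\{|v|,|1-v|\}\le|v(1-w)|+|w(1-v)|.
\end{equation}
Take $v=b/p_0$ and $w=a/p_1$. As $|x_t|\le1$, we have $(x_t)_+\ge vx_t-\dist(v,[0,1])$. Also $vx_t=b-\tilde a+(\tilde ap_0-bF_t)/p_0$. Taking expectations gives the inequality. Each squared norm is a linear combination of moments \eqref{eq:mom} with $j,k\le2$.

Let $h(W)=\one\{\E[x_t\mid W]>0\}$. Completeness makes the functions $K_df$ dense among square-integrable functions of $W$. For fixed $b$, let $a\to p_1h$ and $\tilde a\to F_th$ in $L^2(\Pi)$, and then let $b\to p_0h$. The three norms tend to zero, and $\E[b-\tilde a]\to\E[hx_t]$.
\end{proof}

\subsection{Necessity of Two Units per Arm}

We now consider populations in which the response rate has a component unrelated to outcomes.

\begin{assumption}[Idiosyncratic response]\label{ass:idio}
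All strata share one design $(T,C)$, and $\Pi$ satisfies the following.
\begin{enumerate}
\item[(a)] $p_1$ is independent of $W$ and has infinite support, and $\rho$ is a function of $W$.
\item[(b)] For some $\eta>0$, almost surely $\lp+\eta\le p_0\le p_1-\eta$, $p_1\le1-\eta$, and $\int y^2dK_d\le B-\eta$.
\item[(c)] For each $d$, the law $K_d$ is almost surely equivalent to Lebesgue measure on a fixed interval. The cutoff $t^*(W)=Q(\rho)$ is not almost surely constant.
\end{enumerate}
\end{assumption}

These conditions are compatible with Assumption~\ref{ass:comp}. Both hold in Example~\ref{ex:normal} when $\gamma$ is not constant, $p_1$ is uniform on an interior interval independently of $\gamma$, and $B$ is large.

\begin{theorem}[One unit in an arm is not enough]\label{thm:nec}
Under Assumption~\ref{ass:idio}, if $\min\{T,C\}=1$, then $\min\cI(\Pi)<\Delta^{LB}(\Pi)$. Consequently, under Assumptions~\ref{ass:comp} and \ref{ass:idio}, the identified set equals the conditional Lee bounds if and only if $T\ge2$ and $C\ge2$.
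\end{theorem}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

Thus a design with two units in each arm can identify tighter bounds than one with a thousand treated units and one control. Larger strata cannot replace completeness in Theorem~\ref{thm:main} either. The only slack between the next result and Assumption~\ref{ass:comp} is that between bounded and square-integrable $h$.

\begin{proposition}[Necessity of bounded completeness]\label{prop:nec}
Fix any common design $(T,C)$. Suppose that $p$ is independent of $W$ and has a density on $\R^2$. Suppose that, for some arm $d$, a bounded $h(W)$ that is not almost surely zero satisfies $\E[h(W)K_df]=0$ for all bounded $f$. Then \eqref{eq:main} fails for some $\Pi'$ with $M_{\Pi'}=M_\Pi$.
\end{proposition}
\begin{proof}
The monomials $p_1^jp_0^k$, $0\le j\le T$, $0\le k\le C$, are linearly independent in $L^2(\Pi)$. Hence some polynomial $r(p)$ has $\E[rp_d]=1$ and is orthogonal to all the others. For small $\delta>0$, let $d\Pi'=(1+\delta r(p)h(W))\,d\Pi$. No moment in \eqref{eq:mom} changes, but $\E'[p_dh]-\E[p_dh]=\delta\E[h^2]>0$.
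\end{proof}

\section{Inference on the Sharp Bounds}\label{sec:inf}

\subsection{Finite-Sample Validity and Asymptotic Sharpness}

We form a confidence set for the law of the stratum data and report the range of the bounds over all populations consistent with it. This is the localization method of \citet{iw2022}, applied with the kernel distance of \citet{gretton2012}.

On records, let $\kappa_0(y,y')=(1+e^{-|y-y'|})/2$, $\kappa_0(\varnothing,\varnothing)=1$, and $\kappa_0(y,\varnothing)=\kappa_0(\varnothing,y)=0$. For stratum data $Z,Z'$, let $\kappa(Z,Z')$ be zero if the designs differ, and otherwise the product of $\kappa_0$ over corresponding records. Define
\[
D(M,M')^2=\iint\kappa\;d(M-M')\,d(M-M'),\qquad \widehat M=\frac1G\sum_{g=1}^G\delta_{Z_g},\qquad r_G=\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt G}.
\]
The confidence interval is
\[
\mathrm{CI}=\bigcup_{\Pi':\,D(M_{\Pi'},\widehat M)\le r_G}\big[\Delta^{LB}(\Pi'),\,\Delta^{UB}(\Pi')\big].
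\]
Its \emph{excess} is $e_G=\sup_{x\in\mathrm{CI}}\dist(x,\cI(\Pi))$, with $e_G=0$ if the interval is empty.

\begin{theorem}[Validity and sharpness]\label{thm:ci}
Suppose Assumptions~\ref{ass:design} and \ref{ass:mono} hold.
\begin{enumerate}
\item[(a)] For every $G$ and all fixed designs and stratum laws, $\Pr(\Delta_{AO,G}\in\mathrm{CI})\ge1-\alpha$.
\item[(b)] If Assumption~\ref{ass:iid} also holds, then $\Pr(\cI(\Pi)\subseteq\mathrm{CI})\ge1-\alpha$ for every $G$, and $e_G\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ci}.
\end{proof}

Neither part uses completeness. Whenever Theorem~\ref{thm:sharp} or Proposition~\ref{prop:onearm} shows that $\cI(\Pi)$ equals the conditional Lee bounds, the interval shrinks to those bounds, although no single stratum's distribution is consistently estimated.

\subsection{Optimal Rate of Convergence}

\begin{theorem}[The rate $G^{-1/4}$]\label{thm:rate}
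Suppose Assumptions~\ref{ass:design}--\ref{ass:iid} hold.
\begin{enumerate}
\item[(a)] Let $\Pi$ satisfy Assumption~\ref{ass:idio}, with any fixed $(T,C)$. Let $\hat l_G$ be any statistic such that $\Pr(\hat l_G\le\Delta_{AO,G})\ge1-\alpha$ for all fixed stratum laws satisfying Assumption~\ref{ass:mono}. For every $\varepsilon>0$ there is $c>0$ such that
\[
\liminf_{G\to\infty}\ \Pr\big(\hat l_G\le\Delta^{LB}(\Pi)-c\,G^{-1/4}\big)\ge1-\alpha-\varepsilon .
\]
\item[(b)] Let all designs have $T,C\ge2$. Suppose that $W$ is as in Proposition~\ref{prop:ex}(a), with compactly supported $K_d$, and that $\rho$ is a function of $(J,W)$. Then $e_G=O_p(G^{-1/4})$.
\item[(c)] Let all designs have $T,C\ge2$. In Example~\ref{ex:normal}, $e_G=O_p(G^{-1/4}(\log G)^{c})$ for a constant $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lower} and \ref{app:upper}.
\end{proof}

The classes in (b) and (c) both contain populations that satisfy Assumption~\ref{ass:idio}. For these, the same interval is rate-optimal, up to logarithms in (c), without knowing the number of types or the error distribution. Larger strata of a fixed size cannot improve the exponent. The rate in (c) is polynomial even though recovering the distribution of $\gamma$ is a normal deconvolution problem.

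\begin{remark}[Computation]
Each endpoint of $\mathrm{CI}$ solves a linear-fractional program over an infinite-dimensional convex set. We do not provide an efficient algorithm for it. For any given test functions, the valid bounds of Proposition~\ref{prop:explicit} involve only expectations of within-stratum statistics.
\end{remark}

\section{Conclusion}\label{sec:conc}

Small strata make stratum-by-stratum trimming unreliable, but they need not remove the information that such trimming seeks. When outcome types are complete, two treated and two control units per stratum identify bounds at least as tight as those conditional on the outcome type. This holds for any treatment shares, and the bounds can be approached by an interval whose coverage does not depend on completeness.

For practice, the results favor strata with at least two units per arm when attrition is expected. That advice is usually given for the sake of variance estimation \citep{ai2017,fsp2026}. Here it determines what is identified. The results also favor keeping stratum labels and recording outcomes finely. They rely on independence of units within a stratum given its law, and they do not cover arbitrary within-stratum dependence.

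\appendix
\bigskip
\begin{center}\Large Appendix\end{center}

\section{Proofs for Identification}

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

Parts (a) and (b) are standard. Genericity of completeness is studied by \citet{andrews2017}, and we give a direct argument for the version needed here.

Part (a) is the definition of linear independence. In (b) and (c), the normalizing constant $c_d(\gamma)$ of $K_d$ is positive and continuous on a compact set. Suppose $\E[hK_df]=0$ for all bounded $f$, and define the finite signed measure $\nu(A)=\E[h\one\{\gamma\in A\}/c_d(\gamma)]$. It suffices to show that $\nu=0$.

In (b), the image of $\nu$ under $\beta_d$ has zero convolution with $\phi_d$. Its Fourier transform is continuous and vanishes on a dense set, so the image is zero. Since $\beta_d$ is injective, $\nu=0$.

In (c), we have $\int\omega_d(\gamma,y)\,d\nu(\gamma)=0$ for all $y$. For a monomial $\psi(\gamma)$ and an integer $n$, let $\mathcal F_{\psi,n}$ be the set of $\omega\in C^r$ that satisfy this equation for some $\nu$ with total variation at most $n$ and $\int\psi\,d\nu=1$. This set is closed, by weak-$*$ compactness. Polynomials are dense in $C^r$. If $\omega$ is a polynomial of degree less than $l$ in $y$, then $\omega+\delta\psi(\gamma)y^l\notin\mathcal F_{\psi,n}$ for every $\delta\ne0$, as the coefficient of $y^l$ shows. Thus $\mathcal F_{\psi,n}$ is nowhere dense. By Baire's theorem, the positive functions outside all these sets form a dense $G_\delta$. For such a function, $\nu$ annihilates every monomial, so $\nu=0$. \qed

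\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Sufficiency is immediate. Each moment \eqref{eq:mom} with $j+k\ge1$ has the form \eqref{eq:main}, and those with $j=k=0$ give the law of $J$.

For necessity, let $M_{\Pi'}=M_\Pi$. The law of $J$ is then the same under both populations, and we condition on a design $(T,C)$ of positive probability. Completeness survives this conditioning: apply Assumption~\ref{ass:comp} to $h(W)\Pr(J=(T,C)\mid W)$. Write $\|\cdot\|$ and $\|\cdot\|'$ for the norms of $L^2(\Pi)$ and $L^2(\Pi')$.

Let $\mathcal H_d$ be the closure in $L^2(\Pi)$ of the linear space of arm-$d$ means. Since each arm has two units, \eqref{eq:mom} gives $\E'a=\E a$ and $\|a\|'=\|a\|$ for every arm-$d$ mean $a$. The map that sends $a\in L^2(\Pi)$ to the same function in $L^2(\Pi')$ is therefore well defined. It extends to a linear isometry
\[
V_d:\mathcal H_d\to L^2(\Pi'),\qquad\text{with}\quad \E'[V_da]=\E[a].
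\]

\begin{lemma}[Transfer of product identities]\label{lem:prod}
Let $a,\tilde a\in\mathcal H_1$ be bounded, and let $b,\tilde b\in\mathcal H_0$. If $ab=\tilde a\tilde b$ holds $\Pi$-almost surely, then $(V_1a)(V_0b)=(V_1\tilde a)(V_0\tilde b)$ holds $\Pi'$-almost surely.
\end{lemma}
\begin{proof}
Choose arm-1 means $a_i\to a$, $\tilde a_i\to\tilde a$ and arm-0 means $b_n\to b$, $\tilde b_n\to\tilde b$ in $L^2(\Pi)$. The moments \eqref{eq:mom} with $j=k=2$ give
\[
\|a_ib_n-\tilde a_i\tilde b_n\|'=\|a_ib_n-\tilde a_i\tilde b_n\|.
\]
For fixed $n$, the functions $b_n$ and $\tilde b_n$ are bounded on all of $\cU$. Letting $i\to\infty$ gives
\[
\|(V_1a)b_n-(V_1\tilde a)\tilde b_n\|'=\|ab_n-\tilde a\tilde b_n\|.
\]
The right side tends to zero as $n\to\infty$, because $a$ and $\tilde a$ are bounded. Along a subsequence, $b_n\to V_0b$ and $\tilde b_n\to V_0\tilde b$ hold $\Pi'$-almost surely. Fatou's lemma completes the proof.
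\end{proof}

\emph{Step 1: a multiplicative map.} By completeness, the functions $K_df$ are dense among the square-integrable functions of $W$ under $\Pi$. Multiplying by $p_d\le1$ shows that $p_dh(W)\in\mathcal H_d$ for every bounded $h$. Define a function on $\cU$, up to $\Pi'$-null sets, by
\[
\Lambda(h)=V_1(p_1h)/p_1 .
\]
Note that $V_dp_d=p_d$, since $p_d$ is an arm-$d$ mean. Apply Lemma~\ref{lem:prod} first to $(p_1h)\,p_0=p_1\,(p_0h)$, and then to $(p_1h)(p_0\tilde h)=(p_1h\tilde h)\,p_0$. Since $p_1,p_0>0$, we obtain
\begin{equation}\label{eq:hom}
V_0(p_0h)=p_0\Lambda(h),\qquad \Lambda(h)\Lambda(\tilde h)=\Lambda(h\tilde h).
\end{equation}

\emph{Step 2: the case $j+k=1$.} Since $p_dK_df$ is an arm-$d$ mean, $V_d(p_dK_df)=p_dK_df$. Hence $\Lambda(K_df)=K_df$ for both $d$. Consider the algebra generated by the maps $W\mapsto K_df$, with $f$ bounded and continuous. By linearity and \eqref{eq:hom}, $\Lambda(h)=h(W)$ for every $h$ in this algebra. For such $h$,
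\begin{equation}\label{eq:first}
\E'[p_dh(W)]=\E'[V_d(p_dh)]=\E[p_dh(W)].
\end{equation}
The algebra contains the constants and separates points of the compact space of outcome types. By the Stone--Weierstrass theorem, the finite measures $\E'[p_d\one\{W\in\cdot\}]$ and $\E[p_d\one\{W\in\cdot\}]$ are equal.

\emph{Step 3: higher moments.} Let $1\le j\le T$ and $0\le k\le C$. Consider the measures $\E[p_1^jp_0^k\one\{W\in\cdot\}]$ and $\E'[p_1^jp_0^k\one\{W\in\cdot\}]$. By Step 2, both are bounded above by $\E[p_1\one\{W\in\cdot\}]$, and thus by the law of $W$ under $\Pi$. Their difference has a density $h$ with respect to that law, with $|h|\le1$. For bounded $f$,
\[
\E[hK_1f]=(\E-\E')\big[(p_1K_1f)\,p_1^{j-1}p_0^k\big]=0
\]
by \eqref{eq:mom}. Completeness gives $h=0$. If $j=0$ and $k\ge1$, the same argument applies with arm 0. \qed

\subsection{Proof of Proposition~\ref{prop:onearm}}\label{app:onearm}

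Let $M_{\Pi'}=M_\Pi$ and condition on a design, so that $\rho=\rho_*(K_1)$ under $\Pi$ for some $[0,1]$-valued function $\rho_*$. Since $T\ge4$, Lemma~\ref{lem:prod} holds with $\mathcal H_1,V_1$ in place of $\mathcal H_0,V_0$. Steps 1 and 2, applied to functions of $K_1$ and the identity $(p_1h)(p_1\tilde h)=(p_1h\tilde h)\,p_1$, give $\E'[p_1h(K_1)]=\E[p_1h(K_1)]$ for all bounded $h$. In particular, the law of $K_1$ under $\Pi'$ is at most $1/\lp$ times its law under $\Pi$.

Choose $f_n$ with $K_1f_n\to\rho_*(K_1)$ in $L^2(\Pi)$, and hence in $L^2(\Pi')$. Since $T,C\ge2$,
\[
\|p_1K_1f_n-p_0\|'=\|p_1K_1f_n-p_0\|\to0 .
\]
Thus $p_0=p_1\rho_*(K_1)$ under $\Pi'$ as well. Under both populations, $L$ equals $p_1$ times the same bounded function of $K_1$. Therefore $\E'L=\E L$, and likewise $\E'U=\E U$. \qed

\section{Proofs of the Impossibility Results}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

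We construct a perturbation that moves the lower bound at first order and the law of the data only at second order. The same mechanism produces fourth-root rates in finite mixtures \citep{chen1995}.

\begin{lemma}[A perturbation of one arm]\label{lem:pert}
Under Assumption~\ref{ass:idio}, for either arm $d$ there are populations $\Pi_\delta$, defined for small $|\delta|$, such that:
\begin{enumerate}
\item[(i)] $\Delta^{LB}(\Pi_\delta)=\Delta^{LB}(\Pi)+c_*\delta+o(\delta)$ for some $c_*\neq0$;
\item[(ii)] $dM_{\Pi_\delta}/dM_\Pi=1+O(\delta^2)$ uniformly, and $M_{\Pi_\delta}=M_\Pi$ if arm $d$ has one unit.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $p_1$ has infinite support, some polynomial $r$ satisfies $\E[r(p_1)]=1$ and $\E[r(p_1)p_1^j]=0$ for $1\le j\le T+C$. The cutoff $t^*$ is bounded, by Chebyshev's inequality and $\lp\le\rho\le1-\eta$. Let $Y_d$ have law $K_d$ given $W$, and define the signed measure
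\[
\nu_W(dy)=\big\{t^*(W)-\E[t^*(W)\mid Y_d=y]\big\}\,K_d(dy).
\]
It has a uniformly bounded density with respect to $K_d$, and $\E[\nu_W]$ is the zero measure. Obtain $u_\delta$ from $u$ by replacing the measure $p_dK_d$ with $p_dK_d+\delta r(p_1)\nu_W$, leaving the other arm unchanged. By Assumption~\ref{ass:idio}(b), $u_\delta\in\cU$ for small $|\delta|$. Let $\Pi_\delta$ be its law.

(i) The quantities $\E m$ and $\E p_0$ do not change, because $p_1$ is independent of $W$ and $\E[\nu_W]=0$. We have $\ell_t(u_\delta)=\ell_t(u)+\delta r(p_1)\dot\ell_t$, where
\[
\dot\ell_t=t\,\nu_W(\R)\quad\text{if }d=0,\qquad \dot\ell_t=-\int(t-y)_+\,d\nu_W(y)\quad\text{if }d=1 .
\]
For small $|\delta|$, all maximizers in \eqref{eq:dual} lie in a fixed compact interval, on which $\dot\ell_t$ is continuous and uniformly bounded. At $\delta=0$ the unique maximizer is $t^*$. The envelope theorem and dominated convergence give
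\[
\frac{d}{d\delta}\E L(u_\delta)\Big|_{\delta=0}=\E[\dot\ell_{t^*}]=
\begin{cases}
\E\Var(t^*\mid Y_0),&d=0,\\
-\E\Cov\big((t^*-Y_1)_+,\,t^*\mid Y_1\big),&d=1.
\end{cases}
\]
By Assumption~\ref{ass:idio}(c), the law of $W$ given $Y_d$ is almost surely equivalent to its marginal law, so $t^*$ is conditionally nondegenerate. The variance is therefore positive. The conditional covariance is nonnegative, because $(t-y)_+$ is nondecreasing in $t$. It is positive when $Y_1<\operatorname{ess\,sup}t^*$, and this event has probability at least $\E\rho>0$.

(ii) We first show that each moment \eqref{eq:mom} has zero derivative at $\delta=0$. If $j+k=1$, this follows from $\E[\nu_W]=0$. If $j+k\ge2$, every term of the derivative is the expectation of $r(p_1)p_1^{j+k-1}$ times a bounded function of $W$, which is zero.

Given $u$, the likelihood ratio of the perturbed records is $\prod_i\{1+\delta b(u,O_i)\}$, where the product runs over the records $O_i$ of arm $d$. The function $b$ is bounded, because $p_d$ and $1-p_d$ are bounded away from zero. The ratio $dM_{\Pi_\delta}/dM_\Pi$ is the conditional expectation of this product given the stratum data. It is a polynomial in $\delta$ with bounded coefficients, and its degree is at most the size of arm $d$. Its linear coefficient is zero by the previous paragraph. Both claims follow.
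\end{proof}

To prove Theorem~\ref{thm:nec}, apply the lemma to an arm with one unit, and take $\delta$ small with $c_*\delta<0$. The last statement of the theorem then follows from Theorem~\ref{thm:sharp}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(a)}\label{app:lower}

Apply Lemma~\ref{lem:pert} with $|\delta|=\delta_0G^{-1/4}$ and $c_*\delta<0$. For a constant $c'$, the chi-square divergence of $M_{\Pi_\delta}^{\otimes G}$ from $M_\Pi^{\otimes G}$ is at most $(1+c'\delta^4)^G-1\le e^{c'\delta_0^4}-1$. Choose $\delta_0>0$ so that their total variation distance is at most $\varepsilon$.

Draw types from $\Pi_\delta$, and in each stratum let the always-observed be the lowest treated respondents. Then $\Delta_{AO,G}=\Delta^{LB}(\Pi_\delta)+O_p(G^{-1/2})$. With $c=|c_*|\delta_0/2$, we have $\Delta_{AO,G}\le\Delta^{LB}(\Pi)-cG^{-1/4}$ with probability tending to one. By the coverage of $\hat l_G$, the event in the theorem has probability at least $1-\alpha-o(1)$ under $\Pi_\delta$. Its probability under $\Pi$ is smaller by at most $\varepsilon$. \qed

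\section{Proofs for Inference}

\subsection{Proof of Theorem~\ref{thm:ci}}\label{app:ci}

The distance $D(M,M')$ is the norm of $\int\kappa(Z,\cdot)\,d(M-M')(Z)$ in the reproducing kernel Hilbert space of $\kappa$. Call $f$ a \emph{test function} if $f=f_\infty+f_0$, with $f_\infty$ constant and $f_0$ in the Sobolev space $H^1(\R)$. Put $\|f\|_*=|f_\infty|+\|f_0\|_{H^1}$. The reproducing kernel of $H^1(\R)$ is $e^{-|y-y'|}/2$. Hence, in the space of $\kappa_0$, the function $Sf(Y)$ has norm at most $\sqrt2\|f\|_*$, and the constant 1 has norm at most $\sqrt3$. Norms multiply under tensor products. For a moment \eqref{eq:mom} built from test functions, we conclude that
\begin{equation}\label{eq:mmd}
\big|\text{moment under }\Pi'-\text{moment under }\Pi\big|\le c\,D(M_{\Pi'},M_\Pi)\prod_i\|f_i\|_*\prod_l\|\tilde f_l\|_*,
\end{equation}
where $c$ depends only on $\mathcal J$.

\emph{Coverage.} Since $0\le\kappa\le1$ and strata are independent, $D(\widehat M,\E\widehat M)$ has second moment at most $1/G$. Changing one stratum changes it by at most $\sqrt2/G$. The bounded differences inequality gives
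\[
\Pr\big\{D(\widehat M,\E\widehat M)>G^{-1/2}+s\big\}\le e^{-Gs^2},\qquad s>0 .
\]
Thus $D(\widehat M,\E\widehat M)\le r_G$ with probability at least $1-\alpha$. For fixed strata, $\E\widehat M=M_{\Pi_G}$, where $\Pi_G$ is the empirical distribution of the types. Since $\Delta_{AO,G}\in[\Delta^{LB}(\Pi_G),\Delta^{UB}(\Pi_G)]$, part (a) follows. Under Assumption~\ref{ass:iid}, $\E\widehat M=M_\Pi$, which gives the coverage claim in (b).

\emph{Sharpness.} Every $\Pi'$ that enters $\mathrm{CI}$ satisfies
\begin{equation}\label{eq:ball}
D(M_{\Pi'},M_\Pi)\le r_G+D(\widehat M,M_\Pi)=O_p(G^{-1/2}).
\end{equation}
It therefore suffices to show that $D(M_{\Pi_n},M_\Pi)\to0$ implies $\liminf_n\Delta^{LB}(\Pi_n)\ge\min\cI(\Pi)$. By compactness, every subsequence of $\Pi_n$ has a further subsequence with a weak limit $\Pi'$. Test functions are bounded and continuous, so \eqref{eq:mmd} shows that $\Pi'$ and $\Pi$ share all moments built from them. These moments determine the law of the data, so $M_{\Pi'}=M_\Pi$. Along that subsequence, $\Delta^{LB}(\Pi_n)\to\Delta^{LB}(\Pi')\ge\min\cI(\Pi)$. \qed

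\subsection{Proof of Theorem~\ref{thm:rate}(b) and (c)}\label{app:upper}

In both cases, $\cI(\Pi)$ equals the conditional Lee bounds by Theorem~\ref{thm:sharp}. Let $D(M_{\Pi'},M_\Pi)\le\epsilon$, with $\epsilon$ small. We write $\lesssim$ for inequality up to a factor that does not depend on $\Pi'$. The factor is a constant in (b), and a constant times a fixed power of $\log(1/\epsilon)$ in (c). We treat each design separately, so all expectations below include the factor $\one\{J=(T,C)\}$. By \eqref{eq:ball}, it suffices to prove
\begin{equation}\label{eq:goal}
|\E'p_0-\E p_0|+|\E'm-\E m|+(\E L-\E'L)_+\lesssim\sqrt\epsilon .
\end{equation}

\emph{Tails.} Let $\chi$ equal 1 on $[-R,R]$, vanish outside $[-R-1,R+1]$, and be linear in between. In (b), fix $R$ so that $[-R,R]$ contains the true supports. In (c), let $R$ be a large multiple of $\sqrt{\log(1/\epsilon)}$. In both cases, $K_d[(1+|y|)(1-\chi)]\le\epsilon$ holds $\Pi$-almost surely. By \eqref{eq:mmd} and $p_d\ge\lp$, we have $\E'K_d(1-\chi)\lesssim\epsilon$. The Cauchy--Schwarz inequality and Assumption~\ref{ass:mono} then give
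\begin{equation}\label{eq:tail}
\E'K_d[(1+|y|)(1-\chi)]\lesssim\sqrt\epsilon .
\end{equation}
Together with \eqref{eq:mmd} for the test functions $1$ and $y\chi$, this bounds the first two terms of \eqref{eq:goal}.

\emph{Finitely many outcome types.} Let $(K_{1,i},K_{0,i})$, $i=1,\dots,n$, be the true outcome types for the given design, and let $t_i$ be their cutoffs. By linear independence, there are test functions $f_{d,i}$ with $K_{d,l}f_{d,i}=\one\{i=l\}$. Replacing $f_{d,n}$ by $1-\sum_{i<n}f_{d,i}$, we may assume $\sum_if_{d,i}=1$. Define
\[
v_i=K_0f_{0,i},\qquad w_i=K_1f_{1,i},\qquad \psi_i(y)=(t_i-y)_+\chi(y),\qquad c_i=K_{1,i}\psi_i .
\]
The functions $v_iw_l$, for $i\ne l$, and $v_i(K_1\psi_i-c_i)$ vanish $\Pi$-almost surely. After multiplication by $p_0p_1$, each is an arm-0 mean times an arm-1 mean. Applying \eqref{eq:mmd} to their squares gives
\[
\E'|v_iw_l|\lesssim\sqrt\epsilon\quad(i\ne l),\qquad \E'|v_i(K_1\psi_i-c_i)|\lesssim\sqrt\epsilon .
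\]
Since $\sum_lv_l=\sum_lw_l=1$, the same bound holds for $v_i(1-w_i)$ and $w_i(1-v_i)$. It thus holds for their difference $v_i-w_i$ and, by \eqref{eq:dist}, for the negative part $(v_i)_-$.

Each $L-\ell_{t_i}$ is nonnegative and bounded on $\cU$. Hence $L\ge\sum_iv_i\ell_{t_i}-c\sum_i(v_i)_-$ for a constant $c$. Moreover,
\[
v_i\ell_{t_i}=(t_ip_0v_i-c_ip_1w_i)+c_ip_1(w_i-v_i)-p_1v_i(K_1\psi_i-c_i)-p_1v_iK_1[(t_i-y)_+(1-\chi)].
\]
The last three terms have $L^1(\Pi')$ norm $\lesssim\sqrt\epsilon$, the final one by \eqref{eq:tail}. With $A=\sum_i(t_ip_0v_i-c_ip_1w_i)$, we get $\E'A-\E'L\lesssim\sqrt\epsilon$. The function $A$ is a sum of arm means, so $|\E'A-\E A|\lesssim\epsilon$. Finally, $A=L$ holds $\Pi$-almost surely. This proves \eqref{eq:goal} in case (b).

\emph{The normal model.} Rescaling the outcome affects only constants, so take $\sigma=1$. For any type in $\cU$, define
\[
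a=\tau+K_0(y\chi),\qquad \varphi(s)=K_1(\chi e^{\mathrm isy}),\qquad \zeta(s)=\varphi'(s)+(s-\mathrm ia)\varphi(s).
\]
The characteristic function of $\mathcal N(\gamma+\tau,1)$ solves $\varphi'=\{\mathrm i(\gamma+\tau)-s\}\varphi$. By the choice of $R$, it follows that $|\zeta(s)|\lesssim\epsilon(1+|s|)$ holds $\Pi$-almost surely. Also,
\[
p_0p_1\zeta(s)=p_0\cdot p_1K_1[(\mathrm iy+s)\chi e^{\mathrm isy}]-\mathrm i\,p_0K_0[\tau+y\chi]\cdot p_1K_1[\chi e^{\mathrm isy}].
\]
In each term, the product of the test-function norms is $\lesssim(1+|s|)^2$. Apply \eqref{eq:mmd} to the squared modulus, separating real and imaginary parts. This gives $\E'|\zeta(s)|\lesssim\sqrt\epsilon\,(1+|s|)^2$.

Solving the differential equation that defines $\zeta$, we obtain
\[
\xi(s):=\varphi(s)-\varphi(0)e^{\mathrm ias-s^2/2}=\int_0^se^{\mathrm ia(s-v)-(s^2-v^2)/2}\,\zeta(v)\,dv .
\]
We have $\int_0^{|s|}e^{-(s^2-v^2)/2}dv\le\min\{|s|,2/|s|\}$ and $|\xi|\le2$. Therefore
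\begin{equation}\label{eq:cf}
\E'|\xi(s)|\lesssim\min\{\sqrt\epsilon\,(1+|s|),\,1\}.
\end{equation}

Use the type-dependent cutoff $t=a+z$, with $z$ as in Example~\ref{ex:normal}. Put $H=|z|+|\tau|+2R+2$, so that $t-H\le-R-1$. The tent function $\psi(y)=(H-|y-t+H|)_+$ equals $(t-y)_+$ on the support of $\chi$ and is nowhere larger. Its Fourier transform is bounded in modulus by $\min\{H^2,4/s^2\}$. Fourier inversion and \eqref{eq:cf} yield
\[
\E'\Big|K_1(\psi\chi)-\varphi(0)\int\psi\,d\mathcal N(a,1)\Big|\lesssim\int_\R\frac{\min\{\sqrt\epsilon(1+|s|),1\}}{1+s^2}\,ds\lesssim\sqrt\epsilon .
\]
Now $0\le\varphi(0)\le1$, and $0\le\int\psi\,d\mathcal N(a,1)\le c_z$, where $c_z=\int(z-y)_+\phi(y)\,dy$. Let $A=p_0(a+z)-c_zp_1$. Combining $L\ge\ell_t$ with the last display and \eqref{eq:tail} gives $\E'A-\E'L\lesssim\sqrt\epsilon$. The function $A$ is a sum of arm means, so $|\E'A-\E A|\lesssim\epsilon$. Under $\Pi$, we have $L=p_0(\gamma+\tau+z)-c_zp_1$, so $|A-L|\le\epsilon$. This proves \eqref{eq:goal} in case (c). \qed

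\begin{thebibliography}{99}\small
\bibitem[Andrews(2017)]{andrews2017} Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. \emph{Journal of Econometrics} 199, 213--220.
\bibitem[Athey and Imbens(2017)]{ai2017} Athey, S. and G. W. Imbens (2017). The econometrics of randomized experiments. In \emph{Handbook of Economic Field Experiments}, Vol.~1, 73--140.
\bibitem[Bai et al.(2024)]{bhlt2024} Bai, Y., M. H. Hsieh, J. Liu, and M. Tabord-Meehan (2024). Revisiting the analysis of matched-pair and stratified experiments in the presence of attrition. \emph{Journal of Applied Econometrics} 39, 256--268.
\bibitem[Canay et al.(2013)]{css2013} Canay, I. A., A. Santos, and A. M. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica} 81, 2535--2559.
\bibitem[Chen(1995)]{chen1995} Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.
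\bibitem[Curto and Fialkow(1996)]{cf1996} Curto, R. E. and L. A. Fialkow (1996). Solution of the truncated complex moment problem for flat data. \emph{Memoirs of the American Mathematical Society} 119(568).
\bibitem[Davezies et al.(2021)]{ddl2021} Davezies, L., X. D'Haultf{\oe}uille, and L. Laage (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.
\bibitem[Ferman et al.(2026)]{fsp2026} Ferman, B., D. Siqueira, and V. Possebom (2026). Partial identification under stratified randomization. arXiv:2601.12566.
\bibitem[Fukumoto(2022)]{fukumoto2022} Fukumoto, K. (2022). Nonignorable attrition in pairwise randomized experiments. \emph{Political Analysis} 30, 132--141.
\bibitem[Gretton et al.(2012)]{gretton2012} Gretton, A., K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13, 723--773.
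\bibitem[Horowitz and Manski(1995)]{hm1995} Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.
\bibitem[Hu and Schennach(2008)]{hs2008} Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\bibitem[Ignatiadis and Wager(2022)]{iw2022} Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association} 117, 1149--1166.
\bibitem[Imai and Jiang(2018)]{ij2018} Imai, K. and Z. Jiang (2018). A sensitivity analysis for missing outcomes due to truncation by death under the matched-pairs design. \emph{Statistics in Medicine} 37, 2907--2922.
\bibitem[Ji et al.(2023)]{jls2023} Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
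\bibitem[Lee(2009)]{lee2009} Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.
\bibitem[Lee and Weidner(2021)]{lw2021} Lee, S. and M. Weidner (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
\bibitem[Rockafellar and Uryasev(2000)]{ru2000} Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2, 21--41.
\bibitem[Semenova(2025)]{semenova2025} Semenova, V. (2025). Generalized Lee bounds. \emph{Journal of Econometrics} 251.
\bibitem[Semenova et al.(2026)]{skk2026} Semenova, V., G. Khandamiryan, and Y. Korobka (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\bibitem[Vandermeulen and Scott(2019)]{vs2019} Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--2733.
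\end{thebibliography}

\end{document}
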